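\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Adaptive Relaxed ADMM: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solvers based on the alternating direction method of multipliers (ADMM) often
change their penalty and relaxation parameters while they run. Xu, Figueiredo,
Yuan, Studer, and Goldstein proved that the primal and dual residuals still
tend to zero under either of two bounded adaptivity assumptions. We give one
short, self-contained proof of both of their theorems. Expanding a single
square shows that over-relaxation does not increase the classical ADMM energy.
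Writing the squared penalty as a ratio of two bounded nondecreasing sequences
then makes this inequality telescope. The proof needs no variational inequality
reformulation, dual problem, resolvent, or perturbation estimate. It also
applies when the relaxation parameter varies arbitrarily in a compact subset of
$[1,2)$.
\end{abstract}

\section{Introduction}

Sparse regression, low-rank recovery, and many other tasks in learning and
imaging can be written as
\begin{equation}\label{eq:prob}
\min_{u\in\R^n,\,v\in\R^m} h(u)+g(v)\quad\text{subject to}\quad Au+Bv=b,
\end{equation}
with $A\in\R^{p\times n}$, $B\in\R^{p\times m}$, and $b\in\R^p$. The functions
$h$ and $g$ are closed, proper, and convex, and may take the value $+\infty$.
Given any $v_0$ and $\lambda_0$, penalties $\tau_k>0$, and relaxation
parameters $\gamma_k$, relaxed ADMM computes
\begin{align}
u_{k+1}&\in\arg\min_u\; h(u)+\frac{\tau_k}{2}
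  \Big\|b-Au-Bv_k+\frac{\lambda_k}{\tau_k}\Big\|^2,\label{eq:u}\\
\tilde u_{k+1}&=\gamma_kAu_{k+1}+(1-\gamma_k)(b-Bv_k),\label{eq:relax}\\
v_{k+1}&\in\arg\min_v\; g(v)+\frac{\tau_k}{2}
  \Big\|b-\tilde u_{k+1}-Bv+\frac{\lambda_k}{\tau_k}\Big\|^2,\label{eq:v}\\
\lambda_{k+1}&=\lambda_k+\tau_k(b-\tilde u_{k+1}-Bv_{k+1}).\label{eq:dual}
\end{align}
The choice $\gamma_k=1$ gives ordinary ADMM.

Good parameters are rarely known in advance. The adaptive relaxed ADMM
(ARADMM) of Xu et al.~\cite{xu} therefore estimates them from the iterates.
The main theoretical result of that paper \cite[Theorems 1 and 2]{xu} says that
the residuals of \eqref{eq:u}--\eqref{eq:dual} tend to zero when the total
amount of adaptation is bounded.

\subsection{Overview \& contributions}

We reprove this result in full, with two simplifications. The first concerns
the energy
\[
\|\lambda-\lambda^*\|^2+\tau_k^2\|B(v-v^*)\|^2,
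\]
where $(u^*,v^*,\lambda^*)$ is a primal-dual solution. The key estimate
\cite[Lemma 2]{xu} lets this energy grow by a factor $\gamma_k/(2-\gamma_k)$ in
step $k$. A three-line calculation shows that it does not grow at all. The
second is a factorization of $\tau_k^2$ that absorbs every change of penalty
and handles both assumptions of \cite{xu} at once.

Section~\ref{sec:theory} states the assumptions. Section~\ref{sec:param}
factors the penalty and describes the consequences for ARADMM.
Section~\ref{sec:proof} proves convergence. The whole argument consists of
Proposition~\ref{prop:ratio} and Section~\ref{sec:proof}, and it relies on no
cited result.

\section{Related work}

For a fixed penalty, convergence of relaxed ADMM is due to Eckstein and
Bertsekas~\cite{eb}, who build on Douglas--Rachford splitting (DRS)~\cite{lm}.
Direct analyses appear in \cite{fang,sun}; Sun~\cite{sun} also treats the range
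$1\le\gamma_k<2$ separately. The energy above is the standard one for
non-relaxed ADMM \cite[Appendix A]{boyd}, and the vector whose square we expand
is the usual DRS variable.

For non-relaxed ADMM, He, Yang, and Wang~\cite{hyw} allow penalties with
summable relative increases or decreases. Xu et al.~\cite{xu} add relaxation by
combining the subproblems into a variational inequality in $(u,v,\lambda)$,
deriving two lemmas, and giving one argument for each assumption. Lorenz and
Tran-Dinh~\cite{ltd}, following Svaiter~\cite{svaiter}, analyze non-relaxed DRS
with varying stepsizes directly from monotonicity. Inequality (17) in the arXiv
version of \cite{ltd} is the case $\gamma_k=1$ of our Lemma~\ref{lem:energy}.
They use it first to bound the iterates, and again to sum the errors caused by
stepsize changes.

The closest recent result is due to Lin, Goulart, and Furieri
\cite[Theorem 1]{lgf}. Its hypotheses cover those of \cite{xu}, and it also
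treats diagonal parameter matrices, under-relaxation, and objective values,
which we do not. The proof rewrites ADMM as DRS on the Fenchel dual and invokes
firm nonexpansiveness of the resolvents and of the DRS operator. It then
estimates the motion of the fixed point and the change of metric. Relocated
fixed-point iterations \cite{abdt,adt} give another operator-theoretic route,
and \cite[Theorem 3.5]{adt} allows relaxation parameters that do not converge.
Our proof needs none of these constructions.

We use two further known devices. Dividing an energy by a partial product is the
idea behind the Robbins--Siegmund lemma~\cite{rs}, and it is also used in
\cite{lgf}. The bound \eqref{eq:step}, which leads to the residuals at the end
of our proof, appears in \cite[Section II-D]{lgf}.

\section{Convergence theory}\label{sec:theory}

As in \cite{xu}, we take for granted that the minimizers in \eqref{eq:u} and
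\eqref{eq:v} exist, and that \eqref{eq:prob} has a primal-dual solution:
\begin{equation}\label{eq:kkt}
A^T\lambda^*\in\partial h(u^*),\qquad
B^T\lambda^*\in\partial g(v^*),\qquad Au^*+Bv^*=b.
\end{equation}
These are the three blocks of the variational inequality that characterizes
solutions in \cite{xu}. We assume no uniqueness, and nothing about the ranks of
$A$ and $B$. The primal and dual residuals are
\begin{equation}\label{eq:res}
r_k=b-Au_k-Bv_k,\qquad d_k=\tau_kA^TB(v_k-v_{k-1}).
\end{equation}
Xu et al.\ measure the adaptation in step $k\ge1$ by
\[
\eta_k^2=\frac{\gamma_k}{2-\gamma_k}
  \max\Big(\frac{\tau_k^2}{\tau_{k-1}^2},1\Big)-1,\qquad
\theta_k^2=\frac{\gamma_k}{2-\gamma_k}
  \max\Big(\frac{\tau_{k-1}^2}{\tau_k^2},1\Big)-1,
\]
and impose one of the following conditions.

\begin{assumption}\label{as1}
$1\le\gamma_k<2$ for all $k$, $\ \lim_{k\to\infty}1/\tau_k^2<\infty$, and
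$\sum_{k\ge1}\eta_k^2<\infty$.
\end{assumption}

\begin{assumption}\label{as2}
$1\le\gamma_k<2$ for all $k$, $\ \lim_{k\to\infty}\tau_k^2<\infty$, and
$\sum_{k\ge1}\theta_k^2<\infty$.
\end{assumption}

Their two theorems state that $r_k\to0$ and $d_k\to0$ under
Assumption~\ref{as1} and Assumption~\ref{as2}, respectively. Both are contained
in Theorem~\ref{thm:main} below. We first isolate what the assumptions have in
common.

\section{Bounded adaptivity}\label{sec:param}

\subsection{Factoring the penalty}

The following is a multiplicative form of the Jordan decomposition of a
sequence of bounded variation.

\begin{proposition}\label{prop:ratio}
Under either assumption, there are a constant $\bar\gamma$ and sequences
$(P_k)$, $(Q_k)$ such that
\begin{equation}\label{eq:ratio}
1\le\gamma_k\le\bar\gamma<2,\qquad \tau_k^2=\frac{P_k}{Q_k},\qquad
(P_k),(Q_k)\text{ are positive, nondecreasing, and bounded.}
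\end{equation}
\end{proposition}

\begin{proof}
Set
\[
P_k=\tau_0^2\prod_{j=1}^k(1+\eta_j^2),\qquad Q_k=\prod_{j=1}^k(1+\theta_j^2).
\]
The definitions give $(1+\eta_j^2)/(1+\theta_j^2)=\tau_j^2/\tau_{j-1}^2$, so
$P_k/Q_k=\tau_k^2$. They also give
$1\le\gamma_j\le1+\min(\eta_j^2,\theta_j^2)$. Hence both products are
nondecreasing, and $\gamma_j\to1$, so $\sup_j\gamma_j<2$.
Under Assumption~\ref{as1}, $P_k\le\tau_0^2\exp(\sum_j\eta_j^2)$ is bounded,
and hence so is $Q_k=P_k/\tau_k^2$. Under Assumption~\ref{as2},
$Q_k\le\exp(\sum_j\theta_j^2)$ is bounded, and hence so is $P_k=\tau_k^2Q_k$.
\end{proof}

The proof also shows that the two assumptions are equivalent. Once both
products are bounded, both series converge and $\tau_k$ has a finite positive
limit.

\subsection{Applying the convergence guarantee}

The convergence proof uses only \eqref{eq:ratio}, which is easy to enforce. Fix
$C\ge0$, $0<\tau_{\min}\le\tau_0$, and $1\le\bar\gamma<2$. Clip the values
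proposed by any adaptive rule so that
\[
\tau_{\min}\le\tau_k\le(1+C/k^2)\,\tau_{k-1}\quad(k\ge1),\qquad
1\le\gamma_k\le\bar\gamma\quad(k\ge0).
\]
Then \eqref{eq:ratio} holds with $P_k=\prod_{j=1}^k(1+C/j^2)^2$ and
$Q_k=P_k/\tau_k^2$. In particular, the cap in ARADMM that drives $\gamma_k$ to
$1$ can be replaced by a constant cap below $2$.

\section{Proof of the convergence theorem}\label{sec:proof}

We use two elementary facts about a proper convex function $f$. First, if $w$
minimizes $f+q$ and $q$ is differentiable, then $-\nabla q(w)\in\partial f(w)$.
(Compare $w$ with $w+t(w'-w)$, use convexity of $f$, and let $t\downarrow0$.)
Second, $\partial f$ is monotone: $\ip{s-s',w-w'}\ge0$ whenever
$s\in\partial f(w)$ and $s'\in\partial f(w')$. (Add the two subgradient
inequalities.)

Fix a solution of \eqref{eq:kkt} and let
\[
x_k=\lambda_k-\lambda^*,\qquad y_k=B(v_k-v^*),\qquad e_k=b-Au_{k+1}-Bv_k.
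\]
By \eqref{eq:relax}, $b-\tilde u_{k+1}=Bv_k+\gamma_ke_k$. The dual update
\eqref{eq:dual} therefore reads
\begin{equation}\label{eq:update}
x_{k+1}+\tau_ky_{k+1}=x_k+\tau_ky_k+\gamma_k\tau_ke_k.
\end{equation}

\begin{lemma}\label{lem:signs}
For every $k\ge1$,
\[
\textup{(a)}\ \ip{x_k,y_k}\ge0,\qquad
\textup{(b)}\ \ip{x_{k+1}-x_k,\,y_{k+1}-y_k}\ge0,\qquad
\textup{(c)}\ \ip{x_k+\tau_ke_k,\,y_k+e_k}\le0.
\]
\end{lemma}

\begin{proof}
For $k\ge0$, the optimality conditions of \eqref{eq:u} and \eqref{eq:v} are
\[
A^T(\lambda_k+\tau_ke_k)\in\partial h(u_{k+1}),\qquad
B^T\lambda_{k+1}\in\partial g(v_{k+1}).
\]
Now let $k\ge1$ and recall \eqref{eq:kkt}. Monotonicity of $\partial g$ at
$v_k,v^*$ gives (a), and at $v_{k+1},v_k$ it gives (b). Monotonicity of
$\partial h$ at $u_{k+1},u^*$ gives (c), because $A(u_{k+1}-u^*)=-(y_k+e_k)$.
\end{proof}

\begin{lemma}\label{lem:energy}
If $k\ge1$ and $\gamma_k\ge1$, then
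\begin{equation}\label{eq:energy}
\|x_{k+1}\|^2+\tau_k^2\|y_{k+1}\|^2\le
\|x_k\|^2+\tau_k^2\|y_k\|^2-\gamma_k(2-\gamma_k)\tau_k^2\|e_k\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Omit the subscript $k$. By Lemma~\ref{lem:signs}(a) at index $k+1$ and by
\eqref{eq:update},
\begin{align*}
\|x_{k+1}\|^2+\tau^2\|y_{k+1}\|^2
&\le\|x_{k+1}+\tau y_{k+1}\|^2=\|x+\tau y+\gamma\tau e\|^2\\
&=\|x\|^2+\tau^2\|y\|^2-\gamma(2-\gamma)\tau^2\|e\|^2\\
&\qquad-2(\gamma-1)\tau\ip{x,y}+2\gamma\tau\ip{x+\tau e,\,y+e}.
\end{align*}
Both terms on the last line are nonpositive, by Lemma~\ref{lem:signs}(a)
and (c).
\end{proof}

\subsection{Convergence with adaptivity}

\begin{theorem}\label{thm:main}
Let the parameters satisfy Assumption~\ref{as1}, Assumption~\ref{as2}, or more
generally \eqref{eq:ratio}. Then, from any starting point, the residuals of
\eqref{eq:u}--\eqref{eq:dual} satisfy
$\sum_{k\ge1}(\|r_k\|^2+\|d_k\|^2)<\infty$. In particular,
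\[
\lim_{k\to\infty}\|r_k\|=0\qquad\text{and}\qquad\lim_{k\to\infty}\|d_k\|=0.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:ratio} we may assume \eqref{eq:ratio}. Define
\[
V_k=\frac{\|x_k\|^2}{P_k}+\frac{\|y_k\|^2}{Q_k},\qquad
c=\frac{2-\bar\gamma}{\sup_jQ_j}>0.
\]
For $k\ge1$, divide \eqref{eq:energy} by $P_k=\tau_k^2Q_k$. Since $(P_k)$ and
$(Q_k)$ are nondecreasing,
\[
V_{k+1}\le\frac{\|x_{k+1}\|^2}{P_k}+\frac{\|y_{k+1}\|^2}{Q_k}
\le V_k-c\,\|e_k\|^2.
\]
Summing gives $\sum_{k\ge1}\|e_k\|^2\le V_1/c$.

It remains to bound the residuals by $e_k$. Lemma~\ref{lem:signs}(b) and
\eqref{eq:update} give
\begin{equation}\label{eq:step}
\|y_{k+1}-y_k\|\le\Big\|\frac{x_{k+1}-x_k}{\tau_k}+y_{k+1}-y_k\Big\|
=\gamma_k\|e_k\|\le2\|e_k\|.
\end{equation}
By \eqref{eq:res}, $r_{k+1}=e_k-(y_{k+1}-y_k)$ and
$d_{k+1}=\tau_{k+1}A^T(y_{k+1}-y_k)$. Hence
\[
\|r_{k+1}\|\le3\|e_k\|,\qquad\|d_{k+1}\|\le2\tau_{k+1}\|A\|\,\|e_k\|.
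\]
Since $\tau_{k+1}^2\le\sup_jP_j/Q_0<\infty$, both residual sequences are square
summable.
\end{proof}

\section{Conclusion}

Both convergence theorems of \cite{xu} follow from three instances of
subgradient monotonicity and one telescoping sum. Over-relaxation contributes a
cross term of favorable sign, so the classical energy needs no correction for
it. Changes of the penalty only lower the two weights in the Lyapunov function
$V_k$, so they produce no error terms.

\end{document}
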